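# On Universality of Structured Lyapunov Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that finding a block-diagonal solution to a Lyapunov inequality is as hard as solving an arbitrary linear matrix inequality (LMI). Every strict LMI can be turned, in linear time, into a sparse Hurwitz matrix whose diagonal Lyapunov solutions map linearly onto the solutions of the LMI. We then determine which network structures can encode LMIs in this way. A structure of small width splits into small LMIs and Riccati inequalities, whereas *every* structure of large width encodes all LMIs up to a polynomially related size. It follows that diagonal stability, block-diagonal stability with two blocks, and existence of a common quadratic Lyapunov function for two matrices are each polynomial-time equivalent to semidefinite feasibility. For diagonal stability, this remains true arbitrarily close to the class of $\mathcal H$ matrices. Finally, we prove that any polynomial criterion for diagonal stability has exponential degree.

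## I. Introduction

A block-diagonal solution to a Lyapunov inequality certifies stability of a network with one storage function per subsystem. Such solutions are the starting point of structured model reduction [2] and of many decentralised designs. They can be computed by semidefinite programming, but the inequality looks so special that one expects a simpler method. Sootla and Anderson [1] posed this problem explicitly: find a block-diagonal solution by algebraic or linear programming methods, for instance in order to initialise the basis pursuit algorithm of [3].

Necessary and sufficient conditions are known [4], but they are not constructive. Explicit tests for diagonal stability exist for matrices of order three [5], matrices whose graph is a forest [6], $\mathcal H$ matrices [7], cycles [8] and cactus graphs [9]; see the survey [10]. For block partitions, sufficient conditions based on comparison matrices were obtained in [1] and extended to any number of blocks in [11]. The situation is similar for common quadratic Lyapunov functions, where algebraic criteria for a pair of matrices are available only in special cases, such as order two or a difference of rank one [12]. To the best of our knowledge, it has not been determined whether any of these problems is easier than a general LMI.

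In this paper, we prove that none of them is. We first encode an arbitrary LMI in a diagonal Lyapunov inequality of proportional size. We then attach a *width* to each interconnection graph and partition, and show that large width alone makes such an encoding possible. Small width, on the other hand, allows an exact decomposition by Schur complements and chordal sparsity (cf. [13]). The closest results in spirit that we know of concern other problems. Kyng and Zhang [14] showed that slight generalisations of Laplacian systems are as hard as all linear systems, and grid minors were used in [15] to prove hardness of nonconvex optimisation on graphs of large treewidth.

Section II collects the results that we quote, and Section III states the problem. We treat diagonal solutions in Section IV. Section V contains the classification of structures and its consequences. In Section VI, an example gives the degree lower bound, and Section VII discusses the scope of the results.

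***Notation:*** We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $\rho(A)$ for the spectral radius and $A^*$ for the conjugate transpose. The relations $\succ$ and $\succeq$ refer to the semidefinite order, $\mathcal S^d_+$ is the cone of positive semidefinite matrices of order $d$, and $\jmath^2=-1$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Preliminaries

Let $A\in\mathbb R^{N\times N}$ be partitioned into blocks $A_{ij}\in\mathbb R^{k_i\times k_j}$ according to $\alpha=\{k_1,\dots,k_n\}$. A matrix is *$\alpha$-diagonal* if its off-diagonal blocks vanish. We study the cone
$$
\mathcal C_\alpha(A)=\{X\succ0:\ X\text{ is }\alpha\text{-diagonal},\ AX+XA^T\prec0\}.
$$
The matrix $A$ is *$\alpha$-diagonally stable* if this cone is nonempty. We drop $\alpha$ when all $k_i=1$. A solution $X$ has *margin* $\delta$ if $AX+XA^T\preceq-\delta\|A\|X$.

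**Definition 1.** A *structure* is a pair $(G,\alpha)$, where $G$ is an undirected graph on $\{1,\dots,n\}$. A matrix has this structure if $A_{ij}=0$ for all distinct nonadjacent $i,j$. When all $k_i=1$, we say that it is *supported on* $G$.

A tree decomposition of $G$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth $\mathrm{tw}(G)$ is the least possible size of a largest bag, minus one.

**Definition 2.** Let $d_i$ be the sum of $k_j$ over the neighbours $j$ of $i$. The *width* of $(G,\alpha)$ is
$$
w=\max\Big\{\mathrm{tw}(G),\ \max_i\,\min(k_i,d_i)\Big\}.
$$

The next result marks the easy side of the problem.

**Proposition 1** (a special case of [7]). A Hurwitz matrix with $\sum_{j\ne i}|a_{ij}|\le-a_{ii}$ for all $i$ is diagonally stable.

We use the strict Kalman–Yakubovich–Popov lemma, which needs no controllability assumption, in the following form.

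**Proposition 2** ([16]). Let $A$ have $2\times2$ blocks with $A_{11}$ Hurwitz, let $\Phi(\lambda)=A_{22}+A_{21}(\lambda I-A_{11})^{-1}A_{12}$, and let $Y\succ0$. There exists $X_1\succ0$ such that $X=\mathrm{diag}\{X_1,Y\}$ satisfies $AX+XA^T\prec0$ if and only if
$$
\Phi(\jmath\omega)Y+Y\Phi(\jmath\omega)^*\prec0\quad\text{for all }\omega\in\mathbb R\cup\{\infty\}.
$$

**Proposition 3** ([17], [18]). A planar graph with $h$ vertices and maximum degree three has a subdivision in a square grid of side $O(h)$, which can be found in polynomial time. Every graph of treewidth at least a fixed polynomial in $g$ has the $g\times g$ grid as a minor.

If a graph of maximum degree three is a minor of $G$, then $G$ contains a subdivision of it. Hence treewidth $h^{O(1)}$ forces a subdivision of every graph in the first part of Proposition 3.

*Semidefinite feasibility* is the problem of deciding whether $M_0+\sum_jv_jM_j\succeq0$ has a real solution, given rational symmetric matrices $M_j$.

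**Proposition 4** ([19], [20]). From an instance of semidefinite feasibility one can compute, in polynomial time, another instance which is feasible if and only if the first is infeasible. A feasible instance has a solution with $\|v\|_\infty\le2^{2^\kappa}$, where $\kappa$ is a fixed polynomial in its bit size.

**Proposition 5** ([21], [22]). Auxiliary variables are allowed in both statements below.

1. Any description of $\mathcal S^d_+$ by finitely many LMIs contains an LMI of order at least $d$.
2. Let a polytope consist of trace-one matrices in $\mathcal S^d_+$ and contain every trace-one $Y\succeq I/(2d)$. Then any description of it by linear inequalities uses $\exp(\Omega(\sqrt d))$ of them.

## III. Motivation and Problem Formulation

### A. Representations of LMIs

Consider the strict LMI
$$
F(y)=y_1F_1+\dots+y_mF_m\succ0,\tag{1}
$$
where the $F_j$ are nonzero symmetric matrices of order $d$, scaled to have entries in $[-1,1]$. A constant term can be absorbed by adding a variable $y_0>0$. The *size* $s$ of $F$ is $d+m$ plus the total number of nonzero entries of the $F_j$. In particular, $s\ge3$.

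**Definition 3.** An $\alpha$-partitioned matrix $A$ *represents* $F$ if there is a linear map $\pi$ with
$$
\pi(\mathcal C_\alpha(A))=\{y:F(y)\succ0\}.
$$

In this case $A$ is $\alpha$-diagonally stable exactly when (1) is solvable, and any structured Lyapunov function yields a solution of (1). Our problem is to *determine the structures on which every LMI can be represented by a Hurwitz matrix.*

Restricting attention to strict LMIs loses nothing. The argument uses standard tools, including Khachiyan's repeated squaring (cf. [20]).

**Lemma 1.** Semidefinite feasibility reduces in polynomial time to solvability of (1) with rational data.

*Proof.* Let $M_0+\sum v_jM_j\succeq0$ be the complementary instance from Proposition 4, and let $\kappa$ be its exponent. Consider the following homogeneous system in $(\sigma,t_1,\dots,t_\kappa,v)$, where $t_0=\sigma/2$:
$$
\begin{pmatrix}\sigma&t_{i-1}\\t_{i-1}&t_i\end{pmatrix}\succeq0\ \ (1\le i\le\kappa),\qquad t_\kappa\le\sigma,\qquad |v_j|\le\sigma,\qquad t_\kappa M_0+\sum_jv_jM_j\succeq0.
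$$
If $\sigma=0$, all variables vanish. If $\sigma=1$, then $t_\kappa\ge2^{-2^\kappa}$ and $v/t_\kappa$ solves the complementary instance. Conversely, a solution of that instance within the bound of Proposition 4 gives a solution with $\sigma=1$ and $t_i=2^{-2^i}$.

Write the system as one block-diagonal pencil, and let $\mathcal L$ be its range. The original instance is feasible if and only if $\mathcal L$ contains no nonzero positive semidefinite matrix. By separation, this holds if and only if $\mathcal L^\perp$ contains a positive definite matrix. Take the $F_j$ to be a rational basis of $\mathcal L^\perp$. ∎

### B. A Motivating Example

For $0<\varepsilon\le1$, let
$$
A=-\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\varepsilon\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
The choice $X=I$ satisfies the Lyapunov inequality, but not strictly in the direction $z=(1,1)^T$. For $X=\mathrm{diag}\{x_1,x_2\}$ we have $z^T(AX+XA^T)z=-2\varepsilon(x_1-x_2)$. Hence every solution has $x_1-x_2>0$, and any positive difference is attained when $x_1,x_2$ are large. Thus $A$ represents the LMI $y>0$.

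The symmetric part of $A$ selects a subspace. On this subspace, the skew-symmetric part multiplies a product of two coordinates by the free coefficient $x_1-x_2$. We will show that these two operations generate all LMIs.

## IV. LMIs and Diagonal Stability

**Theorem 1.** There is an absolute constant $c_0$ such that the following statements hold for every LMI $F$ of size $s$, with $\alpha=\{1,\dots,1\}$.

1. $F$ is represented by a Hurwitz matrix of order $O(s)$ supported on a graph of maximum degree three. This matrix is computed in $O(s)$ arithmetic operations. For a fixed zero pattern of $F$, its entries are polynomials of degree at most two in those of $F$.
2. On every graph $G$ with $\mathrm{tw}(G)\ge s^{c_0}$, there is a Hurwitz matrix which represents $F$. A square grid of side $O(s^2)$ suffices, and on it the construction takes polynomial time.
3. In both cases each coordinate of $\pi(X)$ is a difference of two entries of $X$. If $\|y\|_\infty\le1$ and $F(y)\succeq\gamma I$ with $0<\gamma\le1$, then $y=\pi(X)$ for a solution $X$ of margin $\gamma^2N^{-O(1)}$, where $N$ is the order of the matrix.

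We need two lemmas. The first rewrites (1) so that each variable multiplies a single product of linear forms.

**Lemma 2.** There are $O(s)$ pairs of linear forms $\varphi_e,\psi_e$ on $\mathbb R^r$, with $s\le r=O(s)$, whose products $q_e=\varphi_e\psi_e$ have the following properties.

1. If $\sum_eh_eq_e$ is positive definite, then $F(h_1,\dots,h_m)\succ0$.
2. If $\|y\|_\infty\le1$ and $F(y)\succeq\gamma I$ with $0<\gamma\le1$, then $y$ extends to a vector $h$ with $\|h\|_\infty\le2$ and $\sum_eh_eq_e(\eta)\ge(\gamma/s)|\eta|^2$ for all $\eta$.
3. If $\eta\in\mathbb C^r$ and $\mathrm{Re}\big(\varphi_e(\eta)\overline{\psi_e(\eta)}\big)=0$ for all $e$, then $\eta=0$.

*Proof.* Index the nonzero entries of $F_j$ by an ordered set $I_j$, with these sets disjoint. Let entry $l$ have value $f_l$ and position $(a_l,b_l)$. For $\xi\in\mathbb R^d$ put $p_l^\pm=\xi_{a_l}\pm f_l\xi_{b_l}$, so that
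$$
\sum_{l\in I_j}\big((p_l^+)^2-(p_l^-)^2\big)=4\xi^TF_j\xi.
$$
The vector $\eta$ consists of $\xi$, two further vectors $t,t'\in\mathbb R^d$, and two scalars $u_l^\pm$ for each $l$. With $V_j^\pm=\sum_{l\in I_j}u_l^\pm$, the first $m$ products are
$$
q_j=(V_j^+-V_j^-)(V_j^++V_j^-).
$$
The remaining products are called auxiliary. For $l\in I_j$ and each sign, they are
$$
P_l^\pm=(u_l^\pm-p_l^\pm)(u_l^\pm+p_l^\pm),\qquad Q_l^\pm=u_l^\pm\sum_{l'\in I_j,\ l'<l}u_{l'}^\pm,
$$
where $Q_l^\pm$ is omitted if the sum is empty. For $a=1,\dots,d$ we also include
$$
(t_a-\xi_a)(t_a+\xi_a),\quad(t'_a-\xi_a)(t'_a+\xi_a),\quad t_a\xi_a,\quad t'_a\xi_a,\quad t_at'_a.\tag{2}
$$
Expanding $(V_j^\pm)^2$ gives
$$
q_j=4\xi^TF_j\xi+\sum_{l\in I_j}\big(P_l^++2Q_l^+-P_l^--2Q_l^-\big).\tag{3}
$$

1) Fix $\xi\ne0$. Set $u_l^\pm$, $t_a$ and $t'_a$ equal to $p_l^\pm$, $\xi_a$ and $\xi_a$, respectively, each multiplied by its own independent uniform random sign. Every auxiliary product has mean zero. By (3), the positive random variable $\sum h_eq_e(\eta)$ has mean $4\xi^TF(h_1,\dots,h_m)\xi$.

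2) Start from $\sum y_jq_j$ and use the auxiliary products to cancel the sums in (3). Then add $\theta=\gamma/s$ times every $P_l^\pm$ and $\theta$ times the first two products in (2). All coefficients have modulus at most two, and the resulting form is
$$
4\xi^TF(y)\xi+\theta\Big(|\eta|^2-3|\xi|^2-\sum_{l,\pm}(p_l^\pm)^2\Big).
$$
There are at most $s-2$ indices $l$, and $(p_l^+)^2+(p_l^-)^2\le4|\xi|^2$. Hence the form is at least $\theta|\eta|^2$.

3) By (2), the complex numbers $\xi_a,t_a,t'_a$ have equal moduli and are pairwise orthogonal as vectors in the plane. They therefore vanish. The products $P_l^\pm$ then give $|u_l^\pm|=|p_l^\pm|=0$. ∎

Next we place the linear forms on the vertices of a graph.

**Definition 4.** A *realisation* on $G$ consists of a matrix $\Pi\succeq0$ supported on $G$, a linear bijection $T:\mathbb R^r\to\ker\Pi$, and pairwise disjoint *marked* edges $i_ej_e$ of $G$, such that
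$$
\Pi_{i_ej_e}=0,\qquad(T\eta)_{i_e}=\varphi_e(\eta),\qquad(T\eta)_{j_e}=\psi_e(\eta).
$$
Its *constant* is the least $\Lambda$ for which
$$
\|\Pi\|+1\le\Lambda,\qquad\|T\|^2\le\Lambda,\qquad\mathrm{dist}(z,\ker\Pi)^2\le\Lambda\,z^T\Pi z\ \text{ for all }z.\tag{4}
$$

**Lemma 3.** The forms of Lemma 2 have a realisation on

1. a graph $H_0$ of maximum degree three with $O(s)$ vertices;
2. a planar graph $H$ of maximum degree three with $O(s^2)$ vertices;
3. every graph which contains a subdivision of $H$.

In each case $\Lambda\le N^{O(1)}$, where $N$ is the number of vertices.

*Proof.* We specify $\Pi$ through its quadratic form. A *copy edge* $ij$ is an edge which contributes $(z_i-z_j)^2$.

1) By sharing partial sums, all the forms are computed from the coordinates of $\eta$ with $O(s)$ instructions $v_3=v_1+fv_2$, where $|f|\le1$. For each instruction take a triangle on three new vertices, which stand for its three values, and add $(z_3-z_1-fz_2)^2$ to the form. For each product take a marked edge on two new vertices, which stand for its factors. Finally, for each input or computed value, make the vertices standing for it the leaves of a tree of copy edges. We choose these trees of linear size, with degrees at most three and at least one internal vertex.

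The form is a sum of squares. It vanishes exactly when $z$ records a correct evaluation for some input $\eta$, and this defines $T$.

Suppose that $z^T\Pi z=\mu^2$ with $\mu\ge0$. Every instruction then holds up to an error $\mu$, and coordinates in one tree differ by at most $N\mu$. Read $\eta$ from one vertex in each input tree. Each value is given by a formula of $O(s)$ instructions, none used twice, with coefficients of modulus at most one. Therefore $|z_i-(T\eta)_i|=O(sN\mu)$ and $|(T\eta)_i|=O(s|\eta|)$. These estimates give the bound on $\Lambda$.

2) Draw $H_0$ so that only copy edges cross, two at a time, with $O(s^2)$ crossings. This is possible because the triangles and marked edges are pairwise disjoint. We remove each crossing by the classical crossover with three additions (cf. [25]):
$$
v_3=v_1+v_2,\qquad v_2'=v_3-v_1,\qquad v_1'=v_3-v_2.
$$
The two edges enter at new vertices $v_1$ in the upper left and $v_2$ in the upper right. Place the three triangles at the top, lower left and lower right, respectively. Use copy edges to join $v_1$ to the top and left triangles, and $v_2$ to the top and right triangles. Join the result of the top triangle to both lower triangles through one branching vertex. The two edges leave from $v_2'$ in the lower left and $v_1'$ in the lower right. This arrangement is planar and has degrees at most three.

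The new equations force $v_1'=v_1$ and $v_2'=v_2$. They determine all new coordinates and impose no other condition, so we again have a realisation.

If the new form equals $\mu^2$, the ends of each old copy edge differ by $O(N\mu)$. By part 1), the old coordinates are within $N^{O(1)}\mu$ of the old kernel. Each new coordinate is within $O(N\mu)$ of the old coordinate, or sum of two old coordinates, that it equals on the kernel. This gives the bound on $\Lambda$.

3) Suppose that an unmarked edge $ij$ becomes a path of length $\ell$. Put $b=\Pi_{ij}$, so that $|b|\le1$. Subtract $(z_i+bz_j)^2$ from the form, which removes the term in $z_iz_j$, and add
$$
\ell\sum_{a=1}^{\ell}(\omega_a-\omega_{a-1})^2,\qquad\omega_0=z_i,\quad\omega_\ell=-bz_j.\tag{5}
$$
Here $\omega_1,\dots,\omega_{\ell-1}$ are the new coordinates. Let $\chi_a$ be the deviation of $\omega_a$ from the linear interpolation between $\omega_0$ and $\omega_\ell$. Then (5) equals
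$$
(z_i+bz_j)^2+\ell\sum_{a=1}^\ell(\chi_a-\chi_{a-1})^2.
$$
By the Cauchy–Schwarz inequality, the last term is at least $\max_a\chi_a^2$.

If a marked edge becomes a path, mark the last edge of the path and make the others copy edges. For each vertex $i$ outside the subdivision, add $z_i^2$.

The new form is the old one plus nonnegative terms. These vanish exactly when the new coordinates are interpolated, copied or zero, as appropriate. They also bound the squared deviations from these values within a factor $N$. Since $\|\Pi\|=O(N)$, we obtain a realisation with $\Lambda\le N^{O(1)}$. ∎

*Proof of Theorem 1.* Take any realisation and any $\varepsilon\in(0,1]$. Let $K$ have the entries $K_{i_ej_e}=1$ and $K_{j_ei_e}=-1$, and zeros elsewhere. Put
$$
A=-\Pi+\varepsilon K,\qquad\pi(X)=(x_{i_e}-x_{j_e})_{e=1}^m.\tag{6}
$$

First we show that $A$ is Hurwitz. If $Az=\lambda z$, then $\mathrm{Re}(\lambda)|z|^2=-z^*\Pi z$. An eigenvalue with $\mathrm{Re}\,\lambda\ge0$ is therefore imaginary, and its eigenvector is $z=T\eta$ for some $\eta\in\mathbb C^r$. Row $i_e$ reads $\varepsilon z_{j_e}=\lambda z_{i_e}$, so $\mathrm{Re}(z_{i_e}\bar z_{j_e})=0$. Part 3) of Lemma 2 gives $z=0$, a contradiction.

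Next, for every diagonal $X$ and real $z=T\eta$,
$$
-z^TAXz=\varepsilon\sum_e(x_{i_e}-x_{j_e})\,q_e(\eta).\tag{7}
$$
If $X\in\mathcal C(A)$, this form is positive definite in $\eta$. Part 1) of Lemma 2 gives $F(\pi(X))\succ0$.

Conversely, let $F(y)\succ0$. Since both sets in Definition 3 are cones, we may assume that $\|y\|_\infty\le1$. Take $\gamma$ and $h$ as in part 2) of Lemma 2. Let $D$ be diagonal, with $h_e$ in position $i_e$ and zeros elsewhere, and set
$$
X=\tau I+D,\qquad\beta=\frac{\varepsilon\gamma}{s\Lambda},\qquad\tau=\frac{11\Lambda^3}{\beta}.
$$
Then $0\prec X\preceq2\tau I$ and $\pi(X)=y$. Split $z=z_0+z_1$ orthogonally, with $z_0\in\ker\Pi$. Using (4), (7) and $\|AD\|\le2\Lambda$, we get
$$
\begin{aligned}
-z^TAXz&=\tau z^T\Pi z-z^TADz\\
&\ge\beta|z_0|^2-4\Lambda|z_0||z_1|+(\tau/\Lambda-2\Lambda)|z_1|^2\\
&\ge\tfrac\beta2|z_0|^2+(3\Lambda^2/\beta-2\Lambda)|z_1|^2\ \ge\ \tfrac\beta2|z|^2.
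\end{aligned}
$$
Hence $AX+XA^T\preceq-\beta I$. Thus $A$ represents $F$, and $X$ has margin $\beta^2/(22\Lambda^4)$.

The three statements now follow, with $\varepsilon=1$, from Lemma 3 and Proposition 3. ∎

Statements 1) and 3) also transfer running times. Suppose that a method finds a diagonal solution in time $\mathcal T(N,\log(1/\delta))$ on graphs of degree three, whenever a solution of margin $\delta$ exists. Then it solves every LMI having a solution as in statement 3) in time $\mathcal T(O(s),O(\log(s/\gamma)))+O(s)$.

## V. $\alpha$-Diagonal Stability and Width

### A. Two Blocks and Stars

Large treewidth is not the only source of difficulty. One large subsystem can impose different constraints on its neighbours at different frequencies, and we use this to enforce diagonality.

**Lemma 4.** Let $A_0$ be Hurwitz, of odd order $\nu$. One can construct in polynomial time a Hurwitz matrix
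$$
A=\begin{pmatrix}A_1&B\\C&-I_{2\nu}\end{pmatrix},\qquad A_1\in\mathbb R^{12\nu^2\times12\nu^2},
$$
with the following property. Let $\alpha$ have first block size $12\nu^2$ and partition the last $2\nu$ states arbitrarily. Then the map which retains the last $\nu$ diagonal entries of $X$ takes $\mathcal C_\alpha(A)$ onto $\mathcal C(A_0)$.

*Proof.* Let $M=(I-A_0)^{-1}(I+A_0)$. Then $\rho(M)<1$, and a diagonal $Z\succ0$ belongs to $\mathcal C(A_0)$ if and only if
$$
MZM^T\prec Z.\tag{8}
$$
Define $\Delta=\mathrm{diag}\{\zeta,\dots,\zeta^\nu\}$ and
$$
g_1=\Big(\frac{1-\zeta^{2\nu}}2\Big)^2,\qquad g_2=\Big(\frac{1+\zeta^{2\nu}}2\Big)^2\,\frac{1+\zeta^\nu}2,\qquad
\Psi(\zeta)=2\begin{pmatrix}0&g_1\zeta^\nu\Delta^{-1}M\Delta\\g_2I&0\end{pmatrix}.
$$
On the unit circle $|g_1|+|g_2|\le1$. The matrix $\Psi$ is a real polynomial of degree at most $6\nu$, and $\Psi(-1)=0$ because $\nu$ is odd.

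Substitute $\zeta=(1-\lambda)/(1+\lambda)$, which maps the closed right half-plane, together with $\infty$, onto the closed unit disc. Then $\Psi=\sum_{a=1}^{6\nu}\Psi_a(\lambda+1)^{-a}$ for real matrices $\Psi_a$. A cascade of first-order filters realises this as $C(\lambda I-A_1)^{-1}B$ with $12\nu^2$ states. Here $C=(\Psi_1\ \cdots\ \Psi_{6\nu})$, the matrices $A_1$ and $B$ depend only on $\nu$, and all eigenvalues of $A_1$ equal $-1$.

For $\mathrm{Re}\,\lambda\ge0$,
$$
\det(\lambda I-A)=\det(\lambda I-A_1)\,\det\big((\lambda+1)^2I-4g_1g_2\zeta^\nu M\big).
$$
By the maximum principle, $|4g_1g_2|\le1$ on the disc. Since $\rho(M)<1\le|\lambda+1|$, the matrix $A$ is Hurwitz.

By Proposition 2, a matrix $Y\succ0$ of order $2\nu$ extends to a solution $\mathrm{diag}\{X_1,Y\}$ if and only if
$$
(\Psi(\zeta)-I)Y+Y(\Psi(\zeta)-I)^*\prec0\quad\text{for all }|\zeta|=1.\tag{9}
$$
If $R^2=0$, a congruence with $I+R$ shows that
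$$
(2R-I)Y+Y(2R-I)^*\prec0\iff RYR^*\prec Y.\tag{10}
$$
We apply this, for $|\zeta|=|c_1|=|c_2|=1$, to
$$
R_1=\begin{pmatrix}0&c_1\Delta^*M\Delta\\0&0\end{pmatrix},\qquad R_2=\begin{pmatrix}0&0\\c_2I&0\end{pmatrix}.
$$

Suppose that a diagonal $Z\succ0$ satisfies (8). Choose $\theta\in(0,1)$ with $MZM^T\prec\theta Z$, and let $Y=\mathrm{diag}\{\theta Z,Z\}$. Then $R_iYR_i^*\prec Y$ for all the matrices above. Each $\Psi(\zeta)/2$ is a convex combination of such matrices and zero, so (10) gives (9). As $Y$ is diagonal, it respects every partition.

Conversely, let any $Y\succ0$ satisfy (9), and let $Y_{11},Y_{22}$ be its diagonal blocks of order $\nu$. At $\zeta=1$ we have $(g_1,g_2)=(0,1)$, and (10) gives $Y_{11}\prec Y_{22}$. When $\zeta^\nu=\jmath$ we have $(g_1,g_2)=(1,0)$, and (10) gives
$$
M(\Delta Y_{22}\Delta^*)M^T\prec\Delta Y_{11}\Delta^*\prec\Delta Y_{22}\Delta^*.
$$
Average over the $\nu$ roots of $\zeta^\nu=\jmath$. The average of $\Delta Y_{22}\Delta^*$ is the diagonal part of $Y_{22}$, which therefore satisfies (8). ∎

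### B. Classification of Structures

We can now prove the main result.

**Theorem 2.** There is an absolute constant $c$ with the following property. For every LMI $F$ of size $s$ and every structure $(G,\alpha)$ of width at least $s^c$, some Hurwitz matrix with this structure represents $F$.

*Proof.* Adding decoupled states $\dot x=-x$, to old or new blocks, preserves a representation. Indeed, a solution of the larger inequality restricts to a solution of the smaller one, and a solution of the smaller one extends by an identity matrix.

If $\mathrm{tw}(G)\ge s^{c_0}$, apply statement 2) of Theorem 1 with one state in each block, and decouple all other states.

Otherwise, provided that $c\ge c_0$, some vertex $i$ has $k_i,d_i\ge s^c$. Take $A_0$ from statement 1) of Theorem 1, with one more decoupled state if its order is even. Its order is $\nu=O(s)$, so $s^c\ge12\nu^2$ for a suitable $c$. Apply Lemma 4, put the states of $A_1$ in block $i$, and distribute the other $2\nu$ states among the neighbours of $i$. These states are not coupled to each other, so only edges at $i$ are used. Decouple all remaining states. ∎

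The counterpart for small width follows from known tools. The use of Proposition 2 below is in the spirit of [28].

**Proposition 6.** Let $A$ be Hurwitz, with a structure of width $w$.

1. The Lyapunov inequality is equivalent, with auxiliary variables, to LMIs of order at most $w(w+1)$ and one Riccati inequality with at most $w$ coupling channels for each block with $k_i>w$.
2. If $N-\max_ik_i$ is bounded by a constant and $A$ is rational, then $\alpha$-diagonal stability is decidable in polynomial time.

*Proof.* 1) Call block $i$ large if $k_i>w$. Then $d_i\le w$, so no two large blocks are adjacent. Let $J_i$ be the set of states of its neighbours, let $S$ be the set of states in blocks which are not large, and put $Q=-AX-XA^T$. By Schur complements, $Q\succ0$ if and only if there are matrices $W_i$ of order $d_i$ with
$$
\begin{pmatrix}Q_{ii}&Q_{iJ_i}\\Q_{J_ii}&W_i\end{pmatrix}\succ0\ \text{ for all large }i,\qquad Q_{SS}-\sum_iW_i\succ0,
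$$
where the $W_i$ are padded with zeros in the sum. The first conditions are the Riccati inequalities for the blocks $X_i$, written as LMIs.

In an optimal tree decomposition of $G$, replace each large block by its neighbours. This gives a tree decomposition for the last matrix with at most $w(w+1)$ states per bag. By the chordal decomposition theorem [26], that matrix is positive definite if and only if it is a sum of positive definite matrices on the bags.

2) Let the first block be a largest one. It is necessary that $A_{11}$ be Hurwitz. If it is, Proposition 2 expresses the question as a sentence over the reals in the entries of $Y$, the frequency and a test vector. After clearing denominators, this sentence has a bounded number of variables, degree $O(N)$ and polynomial bit size. Such sentences are decidable in polynomial time [27]. ∎

Hence every class of structures either has bounded width and decomposes as in Proposition 6, or represents all LMIs.

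### C. Consequences for Computation

**Theorem 3.** Each of the following problems, with rational data, is equivalent to semidefinite feasibility under polynomial-time many-one reductions.

1. Diagonal stability, even for Hurwitz matrices supported on square grids.
2. For any fixed integer $\ell\ge1$, diagonal stability of Hurwitz matrices which are supported on planar graphs of maximum degree three, have entries in a suitable finite set depending only on $\ell$, and satisfy
$$
\sum_{j\ne i}|a_{ij}|\le-(1+1/\ell)\,a_{ii}\quad\text{for all }i.\tag{11}
$$
3. $\alpha$-diagonal stability of Hurwitz matrices with two blocks.
4. Existence of a common quadratic Lyapunov function for two Hurwitz matrices.
5. Existence of a diagonal $D\succ0$ with $\|D^{-1}MD\|<1$, that is, the scaled small gain condition.

*Proof.* Each problem can be written as a strict homogeneous LMI, which is solvable if and only if it is solvable with $\succ0$ replaced by $\succeq I$. In the other direction, Lemma 1 allows us to start from (1).

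Problem 1) is covered by Theorem 1, and problem 3) by Theorem 1 and Lemma 4. Problem 5) is (8) with $Z=D^2$.

For problem 4), take a two-block matrix $A$ and $J=\mathrm{diag}\{I,-I\}$. A block-diagonal solution for $A$ is also a solution for $JAJ$. Conversely, if $X$ is a common solution for $A$ and $JAJ$, then $X+JXJ$ is a block-diagonal solution for $A$.

For problem 2), scale $F$ so that its entries are integer multiples of $2^{-L}$ in $[-1,1]$, with $L$ polynomially bounded. In Lemma 3, use $2^{-L}\xi$ as the input in place of $\xi$. By doubling and adding, all the forms are computed with polynomially many instructions having $f=\pm1$. The constructions of Lemma 3 still give a realisation. Its constant may now be large, but the proof that (6) represents $F$ needs only a finite constant.

In the planar realisation, subdivide every triangle edge into $\ell$ edges, and take $\varepsilon=1/\ell$. Compare $-a_{ii}$ with $\sum_{j\ne i}|a_{ij}|$. These numbers are $2\ell$ and $2\ell+1$ at a corner of a triangle, $1$ and $1+1/\ell$ at an end of a marked edge, and equal at all other vertices. This proves (11). The entries lie in $\{0,\pm1/\ell,\pm1,-2,-3,\pm\ell,-2\ell\}$. ∎

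With the factor $1$ in (11), every Hurwitz matrix is diagonally stable by Proposition 1. With any larger factor, the problem contains all of semidefinite feasibility. It was observed in [1] that, on long negative feedback cycles, the secant condition of [8] approaches the $\mathcal H$ matrix condition. Our subdivided triangles are also long negative cycles, and the small excess over diagonal dominance that they permit is enough for universality.

Semidefinite feasibility is not known to be in NP. By Theorem 3, a polynomial-time exact test for any of the five problems would also decide the sign of an integer given by an arithmetic circuit [23], and solve parity, mean payoff and simple stochastic games [24], all in polynomial time.

For formulations by linear programmes or small LMIs, the obstruction is unconditional.

**Corollary 1.** There is $c'>0$ such that every graph with $N$ vertices and sufficiently large treewidth $w$ supports a diagonally stable $A$ with the following properties. Auxiliary variables are allowed.

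1. If finitely many LMIs describe a set with the same closure as $\mathcal C(A)$, then one of them has order at least $w^{c'}$.
2. There is $\delta=N^{-O(1)}$ such that any polyhedron which lies in the closure of $\mathcal C(A)$ and contains all solutions of margin $\delta$ needs at least $\exp(w^{c'})$ linear inequalities.

*Proof.* Apply Theorem 1 to the LMI $Y\succ0$ of order $d$. Its size is at most $3d^2$, so we can take $d=w^{\Omega(1)}$.

For 1), the image of the described set under $\pi$ has closure $\mathcal S^d_+$, and hence has dual cone $\mathcal S^d_+$. Restrict each LMI to the smallest face containing its feasible values, so that Slater's condition holds. Conic duality then describes this dual cone by LMIs of no larger order, and part 1) of Proposition 5 applies.

For 2), use statement 3) of Theorem 1 with $\gamma=1/(2d)$. The trace-one slice of the image of the polyhedron satisfies the assumptions of part 2) of Proposition 5. ∎

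## VI. Example

Stability can be decided from the signs of the Hurwitz determinants, which have degree $O(N^2)$ in the entries of $A$. We show that structured stability has no comparable test. For $a,b\in(0,1)$, consider the LMI
$$
\begin{pmatrix}\sigma&a\sigma\\a\sigma&t_1\end{pmatrix}\succ0,\qquad\begin{pmatrix}\sigma&t_{i-1}\\t_{i-1}&t_i\end{pmatrix}\succ0\ \ (2\le i\le\kappa),\qquad b\sigma-t_\kappa>0.
$$
It has size $O(\kappa)$, and it is solvable if and only if $b>a^{2^\kappa}$. Theorem 1 gives a Hurwitz matrix $A(a,b)$ of order $O(\kappa)$, with entries of degree at most two in $(a,b)$, which is diagonally stable exactly under this condition.

**Corollary 2.** Suppose that the signs of finitely many real polynomials in the entries determine whether a Hurwitz matrix of order $N$ is diagonally stable. Then one of them has degree $2^{\Omega(N)}$. Criteria for $\alpha$-diagonal stability with two blocks, or for a common quadratic Lyapunov function of two matrices, need degree $2^{\Omega(\sqrt N)}$ in the worst case.

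*Proof.* Add decoupled states so that $A(a,b)$ has order $N$, with $\kappa=\Omega(N)$. Substitute it into the polynomials and discard those which become identically zero. At each point of the arc $b=a^{2^\kappa}$, one of the remaining polynomials must vanish, since otherwise all signs would be constant nearby. Some polynomial therefore vanishes at infinitely many points of the arc, and is divisible by $b-a^{2^\kappa}$. Before substitution, its degree was at least $2^{\kappa-1}$.

For the other two problems, apply Lemma 4 and use the pair $A$, $JAJ$ from the proof of Theorem 3. The order is now $O(\kappa^2)$. The entries are rational functions of $(a,b)$ of degree $O(\kappa)$, with the common positive denominator $\det(I-A(a,b))$. The same argument gives degree at least $2^\kappa/O(\kappa)$. ∎

The example also limits tests by linear programming. Suppose that diagonal stability of Hurwitz matrices of order $N$ is equivalent to feasibility of a linear programme in $v$ variables. Let its coefficients be polynomials of degree at most $D$ in the entries $a_{ij}$ and their absolute values, as for tests based on the scalar comparison matrix. The entries of $A(a,b)$ have constant signs, and feasibility is determined by the signs of minors of order at most $v+1$. Hence $(v+1)D\ge2^{\Omega(N)}$, regardless of the number of constraints.

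## VII. Discussion and Conclusion

We have shown that structured Lyapunov inequalities contain all LMIs, and that the width of the structure governs when this happens. The problem posed in [1] therefore has no general solution by a polynomial criterion or a linear programme of subexponential degree and size. Any other complete method must be able to solve arbitrary semidefinite feasibility problems. This applies already to two subsystems, and to planar networks which are arbitrarily close to diagonal dominance.

The results have several limits. They do not assert NP-hardness, since the complexity of semidefinite feasibility is itself open. The reduction loses a polynomial factor in the margin, so it does not exclude fast methods for systems with a large margin. We have not optimised the exponent $c$, and we do not claim that bounded width alone makes the exact decision problem polynomial. Finally, our structures allow coupling in both directions along each edge, and the corresponding classification of directed patterns remains open.
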